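# The Price of Dissociation in Probabilistic Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gatterbauer and Suciu bound the probability of a self-join-free conjunctive query by the least score among its query plans. We determine how large the error of this bound can be, and show that far more expensive relaxations barely reduce it. For every connected Boolean such query $q$, without schema constraints, we define an integer $\mathrm{dw}(q)$, its *dissociation width*. On databases of domain size $n$, the worst ratio between their bound and the true probability is $\Theta(n^{\mathrm{dw}(q)})$, and a single plan already achieves it.

Our main result concerns any collection of monotone upper bounds built from independent copies of the tuples, provided that copies keep their probabilities and the collection is chosen without seeing those probabilities. If the negations of these bounds have DNNF circuits of total size $\Sigma$, then on the complete database their minimum can be wrong by a factor $\Omega(n^{\mathrm{dw}(q)}/\log^{O(1)}\Sigma)$. Within this class, any improvement of the exponent requires size $2^{n^{\Omega(1)}}$. No complexity assumption is used.

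## 1 Introduction

Computing the probability of a conjunctive query over a tuple-independent database is #P-hard even for $q_0 \leftarrow R(x),S(x,y),T(y)$ [DS07]. A common response is to replace the lineage of the query by a formula that is easier to evaluate and whose probability is at least as large.

Gatterbauer and Suciu [GS15] showed that every query plan does exactly this. A plan treats repeated uses of a tuple as independent events, an operation called *dissociation*, and so returns an upper bound. Their *propagation score* $\rho(q)$ is the minimum of these bounds. It is exact for safe queries and ranks answers well in their experiments, but they give no worst-case ratio.

The method appears to leave much room for improvement. One could tailor the dissociation to the database, dissociate less and pass the result to an exact model counter, weaken the formula in other ways, or take the minimum of very many bounds. In this paper we find the worst-case ratio of $\rho$ as a power of the domain size. We then prove that these changes, even in combination, cannot lower the exponent at subexponential cost, as long as they are made without looking at the probabilities.

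**Contributions.** All results concern connected Boolean self-join-free queries without schema constraints.

1. The worst ratio of a dissociation on a given database equals a combinatorial *degree*, up to a factor $2^m$ for $m$ atoms. Consequently, $\rho$ has worst-case ratio $\Theta(n^{\mathrm{dw}(q)})$ (Sections 3.1 and 3.2).
2. The width is $\ell-1$ for the $\ell$-star and $\lfloor \ell/3\rfloor$ for the $\ell$-chain. For the 8-chain, the 429 minimal plans together have ratio $\Theta(n^2)$, as does one well-chosen plan (Section 3.3).
3. The exponent is optimal among all collections of monotone, probability-oblivious relaxations whose negations have DNNF circuits of total size $2^{n^{o(1)}}$ (Section 4). The key step recovers query plans from an arbitrary small circuit.

## 2 Background

**Probabilistic databases.** Fix a Boolean query $q\leftarrow R_1(\mathbf x_1),\dots,R_m(\mathbf x_m)$ with distinct relation symbols and a set $V$ of $k$ variables. Each $\mathbf x_i$ is a nonempty list of distinct variables. For $H\subseteq V$, call two atoms adjacent if they share a variable outside $H$. The resulting connected subsets of $[m]$ are the *components of $q-H$*.

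Throughout, $q$ is connected, there are no functional dependencies, and no relation is declared deterministic. Constants in asymptotic notation depend only on $q$.

A database $D$ has *domain size* $n$ if its values lie in $[n]$. The *complete database* $D_n$ contains all tuples over $[n]$. Given $p:D\to[0,1]$, a random *world* contains each tuple $t$ independently with probability $p(t)$. A *witness* is a valuation $w$ of $V$ such that each $t_i(w)=R_i(w(\mathbf x_i))$ belongs to $D$. Write $T(w)=\{t_1(w),\dots,t_m(w)\}$. The probability of $q$ is the probability $\mathbb P(F)$ of its *lineage*
$$F=\bigvee_w t_1(w)\wedge\dots\wedge t_m(w).$$

**Dissociations.** A *copy* of a tuple $t$ is a Boolean variable with probability $p(t)$. Distinct copies are independent. A *dissociation* is a formula
$$F'=\bigvee_w c_1(w)\wedge\dots\wedge c_m(w),$$
where $c_i(w)$ is a copy of $t_i(w)$. Different witnesses may share copies. Every dissociation satisfies $\mathbb P(F)\le\mathbb P(F')$ [GS14; GS15, Thm. 8]. The *ratio* of an upper bound on $D$ is the supremum of the bound divided by $\mathbb P(F)$, over all $p$ with $\mathbb P(F)>0$.

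**Plans.** A plan $P$ is a tree of joins and projections with one leaf per atom. Each variable is projected away once, above all atoms containing it. Consecutive operators of the same kind may be merged, so $q$ has a finite number $\Pi$ of plans. The *score* of $P$ is computed by multiplying at joins and taking $1-\prod_j(1-s_j)$ over each group at projections.

Let $\hat{\mathbf x}_i\supseteq\mathbf x_i$ be the set of variables projected away between leaf $i$ and the root. Let $F^P$ be the dissociation in which $c_i(w)=c_i(w')$ exactly when $w$ and $w'$ agree on $\hat{\mathbf x}_i$. By [GS15, Sec. 3.2],
$$\mathrm{score}(P)=\mathbb P(F^P),\qquad \rho(q)=\min_P\mathrm{score}(P).$$

**Circuits.** A *DNNF* [Dar01] is a circuit of binary AND and OR gates over literals in which the two inputs of each AND have disjoint sets of variables. Its size counts gates and literals, and constant functions have size 1. Write $\mathrm{var}(g)$ for the variables below $g$.

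A DNNF is *smooth* if both inputs of each OR have the same variables. Conjoining formulas $c\vee\neg c$ makes a DNNF smooth with at most a quadratic increase in size. A *proof tree* of a satisfying assignment starts at the output and keeps both inputs of every AND and one true input of every OR. In a smooth DNNF, each variable of the circuit labels exactly one leaf of a proof tree.

**Lemma 1 (Rectangles [BCMS16]).** *Let $\mathcal R_g$ be the set of assignments having a proof tree that contains gate $g$. If $\alpha,\beta\in\mathcal R_g$, then the assignment equal to $\alpha$ on $\mathrm{var}(g)$ and to $\beta$ elsewhere satisfies the DNNF.*

*Proof.* The part of $\beta$'s proof tree outside the subtree at $g$ mentions no variable of $\mathrm{var}(g)$. Replace that subtree by the one for $\alpha$. ∎

## 3 The ratio of query plans

We first analyze one dissociation on one database, and then maximize over databases.

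### 3.1 Dissociation degree

**Definition 2 (Degree).** Let $\emptyset\ne A\subseteq[m]$, and let $S$ consist of one tuple from each $R_i$ with $i\in A$. A *lift* of $S$ in $F'$ is a set $\{c_i(w):i\in A\}$ for a witness $w$ with $S\subseteq T(w)$. The *degree* of $F'$ is the largest number of distinct lifts of any such $S$.

**Example 3.** The plan for $q_0$ that projects away $y$ and then $x$ copies $T(y)$ once for each value of $x$. Its degree on $D_n$ is $n$.

**Theorem 4 (Degree and ratio).** *On a database with at least one witness, a dissociation of degree $d$ has ratio between $d$ and $2^m d$.*

The lower bound uses the following probabilities. The *rare test* $(A,S)$ gives probability $\varepsilon^{1/|A|}$ to the tuples of $S$, probability 0 to the other tuples of the relations in $A$, and probability 1 to all remaining tuples.

**Lemma 5 (Rare tests).** *Let $G$ be a monotone function of copies. Suppose it has implicants $c_1(w)\wedge\dots\wedge c_m(w)$, for witnesses with $S\subseteq T(w)$, that give $d\ge1$ distinct lifts of $S$. Under the rare test, $\mathbb P(F)=\varepsilon$ and $\mathbb P(G)\ge(d-o(1))\varepsilon$ as $\varepsilon\to0$.*

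*Proof.* The query holds exactly when all of $S$ is present. Each lift is true with probability $\varepsilon$, and then $G$ holds. Two distinct lifts involve at least $|A|+1$ copies, so both are true with probability $o(\varepsilon)$. Apply Bonferroni's inequality. ∎

The upper bound uses one round of the fragment argument of Park and Pham [PP24]. Write $p^S=\prod_{t\in S}p(t)$.

**Lemma 6 (Covers).** *For every $p$ there is a family $\mathcal C$ of sets of tuples such that each $T(w)$ contains a member of $\mathcal C$ and $\sum_{S\in\mathcal C}p^S\le2^m\,\mathbb P(F)$.*

*Proof.* For a world $W$, let $\mathcal C_W$ consist of the inclusion-minimal sets of the form $T(w)\setminus W$. Every $T(w)$ contains one of them. If $S\in\mathcal C_W$, then the world $Z=W\cup S$ satisfies $F$, and $\mathbb P(W)p^S\le\mathbb P(Z)$.

Fix $Z$ and one $T(w)\subseteq Z$. For any pair $(W,S)$ producing $Z$, we have $T(w)\setminus W\subseteq S$. Minimality gives equality, so $S\subseteq T(w)$. Since $W=Z\setminus S$, at most $2^m$ pairs produce $Z$. Therefore
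$$\mathbb E_W\sum_{S\in\mathcal C_W}p^S\le2^m\,\mathbb P(F),$$
and some $\mathcal C_W$ has the required weight. ∎

*Proof of Theorem 4.* Lemma 5 gives the lower bound. If $F'$ is true, then some lift of some $S\in\mathcal C$ is true, where the empty set has one empty lift. The union bound gives $\mathbb P(F')\le d\sum_{S\in\mathcal C}p^S\le2^md\,\mathbb P(F)$. ∎

For left-deep plans, the factor $2^m$ disappears.

**Proposition 7 (Nested plans).** *If $\hat{\mathbf x}_1\subseteq\dots\subseteq\hat{\mathbf x}_m$ and $F^P$ has degree $d\ge1$, then $\mathrm{score}(P)\le1-(1-\mathbb P(F))^d$. Hence its ratio is exactly $d$.*

*Proof.* The copies form a forest in which $c_i(w)$ is the parent of $c_{i+1}(w)$. The terms of $F^P$ are its root-to-leaf paths. Let $z_c$ be the probability that no path from $c$ to a leaf is true. For a copy $c$ of $t$, we have $z_c=1-p(t)+p(t)y_c$, where $y_c$ is the product of the $z$-values of its children, or 0 for a leaf.

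Now give each copy the truth value of its original tuple. We claim that, for any set $Z$ of copies at level $i$, no path from $Z$ to a leaf is true with probability at most $\prod_{c\in Z}z_c^{1/d}$.

Use downward induction on $i$ and condition on $R_i$. The conditional probability is at most the product of $y_c^{1/d}$ over the true copies in $Z$; for $i=m$ this is immediate. A tuple $t$ has at most $d$ copies in $Z$. Taking products over these copies, Hölder's inequality gives
$$1-p(t)+p(t)\prod_c y_c^{1/d}\le\prod_c z_c^{1/d}.$$
Multiplying over $t$ proves the claim. At the roots it reads $1-\mathbb P(F)\le(1-\mathrm{score}(P))^{1/d}$. Finally, $1-(1-u)^d\le du$, and Theorem 4 supplies the matching lower bound. ∎

### 3.2 Dissociation width

Write $\mathbf x_A=\bigcup_{i\in A}\mathbf x_i$ and $\hat{\mathbf x}_A=\bigcup_{i\in A}\hat{\mathbf x}_i$.

**Definition 8 (Dissociation width).**
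$$\mathrm{dw}(P)=\max_{\emptyset\ne A\subseteq[m]}|\hat{\mathbf x}_A\setminus\mathbf x_A|,\qquad \mathrm{dw}(q)=\min_P\mathrm{dw}(P).$$

The width is at most $k-1$. It is zero exactly when some plan has $\hat{\mathbf x}_i=\mathbf x_i$ for all $i$, that is, when $q$ has a safe plan.

**Theorem 9 (Ratio of propagation).** *The worst ratio of $\rho(q)$ over databases of domain size $n$ is $\Theta(n^{\mathrm{dw}(q)})$. Any plan of minimum width has ratio at most $2^mn^{\mathrm{dw}(q)}$.*

*Proof.* A lift of $S$ in $F^P$ is determined by the values of $\hat{\mathbf x}_A$, and $S$ fixes those of $\mathbf x_A$. The degree is thus at most $n^{\mathrm{dw}(P)}$, with equality on $D_n$. Theorem 4 gives the upper bound.

For the lower bound, assume $n\ge\Pi$ and give each plan its own *block* of $b=\lfloor n/\Pi\rfloor$ values. On the complete database over that block, apply a rare test whose set $S$ has $b^{\mathrm{dw}(P)}$ lifts. Give probability 0 to tuples that lie in no block.

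Since $q$ is connected, every witness of positive probability lies in one block, so $0<\mathbb P(F)\le\Pi\varepsilon$. By Lemma 5 and monotonicity, every plan has score at least $(b^{\mathrm{dw}(q)}-o(1))\varepsilon$. ∎

This is consistent with the convergence result of [GS15, Prop. 21], which scales down all probabilities. A rare test scales down only some of them.

### 3.3 Chains and stars

With head variables fixed, the two query families tested in [GS15] are
$$\begin{aligned}
\ell\text{-star:}&\quad R_0(x_1,\dots,x_\ell),\ R_1(x_1),\dots,R_\ell(x_\ell),\\
\ell\text{-chain:}&\quad R_1(x_1),\ R_2(x_1,x_2),\dots,R_{\ell-1}(x_{\ell-2},x_{\ell-1}),\ R_\ell(x_{\ell-1}).
\end{aligned}$$

**Proposition 10 (Widths).** *For $\ell\ge2$, the star has width $\ell-1$ and the chain has width $\lfloor\ell/3\rfloor$.*

*Proof.* In a star plan, all projections lie above $R_0$. If $x_i$ is projected lowest, then $A=\{i\}$ gives $\ell-1$, the maximum possible.

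Divide the chain into $J=\lfloor\ell/3\rfloor$ triples $R_{3j-2},R_{3j-1},R_{3j}$ and a remainder of at most two atoms. In any plan, the inner variables $x_{3j-2},x_{3j-1}$ of a triple are both projected above its middle atom. If $x_{3j-2}$ is projected at least as high as $x_{3j-1}$, then $x_{3j-2}\in\hat{\mathbf x}_{3j}$, and we put $3j$ in $A$. Otherwise $x_{3j-1}\in\hat{\mathbf x}_{3j-2}$, and we put $3j-2$ in $A$. Each triple contributes a distinct variable to $\hat{\mathbf x}_A\setminus\mathbf x_A$, so the width is at least $J$.

Conversely, project all variables $x_{3j}$ at the root. Below it, join the safe plan for the remainder with the subplans
$$\pi_{-x_{3j-2}}\big(R_{3j-2}\bowtie\pi_{-x_{3j-1}}(R_{3j-1}\bowtie R_{3j})\big),$$
where $\pi_{-x}$ projects away $x$. Only variables $x_{3j-2}$ and $x_{3j}$ with $j\le J$ can lie in $\hat{\mathbf x}_A\setminus\mathbf x_A$. If $x_{3j-2}$ does, then $3j\in A$, which excludes $x_{3j}$. So the width is at most $J$. ∎

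Counting copies of single tuples would give the wrong answer here. A balanced plan for the chain copies each tuple at most $n^{\lceil\log_2\ell\rceil}$ times, yet every plan has ratio at least $n^{\lfloor\ell/3\rfloor}$ on $D_n$.

Optimization 1 of [GS15] takes minima inside the plan. On a subchain with fixed end values, it returns the tuple probability for a single atom, and otherwise
$$\sigma=\min_{x\text{ inner}}\Big(1-\prod_a\big(1-\sigma(\text{left},x{=}a)\,\sigma(\text{right},x{=}a)\big)\Big).$$
We have $\sigma\le\rho$, so a lower bound for $\sigma$ needs its own proof.

**Proposition 11 (Inner minima).** *On the $\ell$-chain, $\sigma$ also has worst-case ratio $\Theta(n^{\lfloor\ell/3\rfloor})$.*

*Proof.* Let $n\ge2$. Give a single value to every variable that is not inner to a triple. In each triple, let the middle relation consist of $(1,a)$ and $(a,1)$ for $2\le a\le n$. Let each outer relation contain all $n$ inner values, with probability $\varepsilon$ for the value 1. All other tuples have probability 1. Then $0<\mathbb P(F)\le(2\varepsilon)^J$.

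The *pieces* of a subchain are its intersections with the triples and the remainder. Give a full triple the weight $\beta=1-(1-\varepsilon)^n$, and give any other piece its exact probability. We show by induction on length that $\sigma$ is at least the product of these weights. This is immediate for a single atom and for a cut between pieces.

For a cut at $x$ inside a piece, let $\mu$ be the product of the other pieces' weights. Let $\alpha_a$ be the product of the exact probabilities of the two parts of this piece when $x=a$. By induction and concavity in $\mu$, the cut has value at least
$$1-\prod_a(1-\mu\alpha_a)\ \ge\ \mu\Big(1-\prod_a(1-\alpha_a)\Big).$$
For a two-atom piece, the last factor is its exact probability. For a triple, every $\alpha_a$ equals $\varepsilon$, so the factor is $\beta$. Thus $\sigma\ge\beta^J$, and letting $\varepsilon\to0$ gives ratio at least $(n/2)^J$. ∎

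## 4 Beyond query plans

We now show that the exponent in Theorem 9 holds for a much larger class of upper bounds.

### 4.1 Relaxations and their cost

**Definition 12 (Relaxation).** A *relaxation* of $F$ is a monotone Boolean function $G$ of finitely many copies such that $\mathbb P(F)\le\mathbb P(G)$ for every $p$. Its *cost* is the size of a smallest DNNF for $\neg G$. A *portfolio* is a nonempty finite set of relaxations. Its cost is the sum of their costs, and its bound is the minimum of their probabilities.

A relaxation may depend arbitrarily on the tuples of the database, and we charge nothing for finding it. It need not be a dissociation: for example, it may drop conjuncts from terms.

The cost is a lower bound on the size of the usual structures for exact inference, up to a constant factor. Read-once formulas, OBDDs, FBDDs, and decomposition trees that use independent AND, independent OR and Shannon expansion can all be negated gate by gate into DNNFs. In particular, a plan has cost $O(n^k)$. A dissociation of primal treewidth $\omega$ has cost $2^{O(\omega)}n^{O(1)}$ [Dar01].

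**Theorem 13 (Optimality of plans).** *For every portfolio of cost at most $\Sigma\ge2$ for the lineage of $q$ on $D_n$, there are probabilities with $\mathbb P(F)>0$ and*
$$\frac{\min_G\mathbb P(G)}{\mathbb P(F)}=\Omega\!\left(\frac{n^{\mathrm{dw}(q)}}{(\log\Sigma)^{2km+k}}\right).$$
*In particular, ratio $O(n^{\mathrm{dw}(q)-\eta})$ for a fixed $\eta>0$ requires cost $2^{n^{\Omega(\eta)}}$.*

The proof shows that each relaxation fails in one of two ways. Either it often accepts certain worlds in which the query is false, or it copies tuples almost as much as a plan does.

In Sections 4.2 and 4.3, fix a relaxation $G$ of cost at most $\Sigma$ and a block $B\subseteq[n]$ of $b$ values. All witnesses and worlds lie in this block. To evaluate $G$ on a world, give every copy the truth value of its tuple.

### 4.2 Sink worlds

A *context* is a triple $(H,K,\mathbf a)$, where $H\subseteq V$, $K$ is a component of $q-H$, and $\mathbf a\in B^H$. There are at most $\tau=m2^k$ pairs $(H,K)$. For each pair, fix a spanning tree on $K$, and label each edge $e$ by a variable $x_e\notin H$ shared by its two atoms.

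The random *sink world* of a context is defined as follows. For each tree edge $e$ and each value $v\in B$, choose an independent uniform direction for $e$. A tuple $t$ of $R_i$, with $i\in K$, is a *sink* if, for every edge $e$ at $i$, the direction chosen for $(e,t[x_e])$ points to $i$. The world consists of all tuples over $B$ that agree with $\mathbf a$, except the sinks. If $K=\{i\}$, every tuple of $R_i$ is a sink.

**Example 14.** For $q_0$ and $H=\emptyset$, each tuple of $R$ and $T$ is present with probability $1/2$. The tuple $S(x,y)$ is present unless both $R(x)$ and $T(y)$ are.

**Lemma 15 (Sink worlds).** *The query is false in every sink world. For every witness $w$ extending $\mathbf a$ and every $j\in K$, there is an event $E(w,j)$ of probability at least $2^{-m}$ on which all of $T(w)\setminus\{t_j(w)\}$ is present. This event depends only on the directions chosen for the pairs $(e,w(x_e))$.*

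*Proof.* A witness that disagrees with $\mathbf a$ misses a tuple. Any other witness $w$ orients the tree through the pairs $(e,w(x_e))$. Every oriented tree has a vertex with no outgoing edge, and the corresponding tuple of $w$ is absent. Let $E(w,j)$ be the event that all edges are oriented toward $j$. On this event, $j$ is the only such vertex. ∎

Call a context *good* if $G$ is false on its sink world with probability at least $1/2$. Call a witness $w$ *good* if all contexts $(H,K,w|_H)$ are good.

**Lemma 16 (Implicants).** *For every good witness $w$, $G$ has a prime implicant $c_1(w)\wedge\dots\wedge c_m(w)$ in which $c_i(w)$ is a copy of $t_i(w)$.*

*Proof.* The sink world of $(V,\{i\},w)$ is always $T(w)\setminus\{t_i(w)\}$, so $G$ is false on it. Hence every implicant made of copies of $T(w)$ contains a copy of each $t_i(w)$.

Give probability $\varepsilon$ to the tuples of $T(w)$ and 0 to all others. If every prime implicant made of these copies had more than $m$ variables, then $\mathbb P(G)=O(\varepsilon^{m+1})$ as $\varepsilon\to0$. This contradicts $\mathbb P(G)\ge\mathbb P(F)=\varepsilon^m$. ∎

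Fix one such implicant for each good witness.

### 4.3 From circuits to plans

In a plan, all copies below a projection determine the value of the projected variable. The next lemma finds a variable with nearly this property in any small circuit.

**Lemma 17 (Pivots).** *There is $s=O(\log^2\Sigma)$ with the following property. In a good context $(H,K,\mathbf a)$ with $|K|\ge2$, each good witness $w$ extending $\mathbf a$ can be assigned a pivot $(x,w(x))$, with $x\in\mathbf x_K\setminus H$, so that for every $i\in K$ and every copy $c$, the witnesses with $c_i(w)=c$ have at most $s$ distinct pivots.*

*Proof.* Take a smooth DNNF for $\neg G$ of size $\Sigma'=O(\Sigma^2)$. It mentions at most $\Sigma$ copies. Consider only good witnesses extending $\mathbf a$.

A gate $g$ *splits* $w$ if $\mathrm{var}(g)$ contains some but not all of $\{c_i(w):i\in K\}$. Two witnesses are *disjoint* if they differ on every variable of $\mathbf x_K\setminus H$. Put $r=\lceil2^m\ln(4\Sigma')\rceil$, and call a gate *wide* if it splits $r$ pairwise disjoint witnesses.

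*Step 1: some proof tree has no wide gate.* Suppose $g$ splits $w$. Divide the implicant of $w$ into its part inside $\mathrm{var}(g)$ and its part outside. If each part were true under some assignment in $\mathcal R_g$, Lemma 1 would give an assignment satisfying both the implicant and $\neg G$. So one of the parts is never true on $\mathcal R_g$.

Since $g$ splits $w$, that part omits $c_j(w)$ for some $j\in K$. It is therefore true on the event $E(w,j)$. On this event, the sink world is not in $\mathcal R_g$.

These events are independent for pairwise disjoint witnesses. For a wide gate $g$, the sink world thus lies in $\mathcal R_g$ with probability at most
$$(1-2^{-m})^r\le\frac1{4\Sigma'}.$$
The total over all wide gates is at most $1/4$, while the sink world satisfies $\neg G$ with probability at least $1/2$. Hence some proof tree has no wide gate. Fix it.

*Step 2: each gate of this tree has a short list.* Take a maximal pairwise disjoint family of witnesses split by $g$. Let $L_g$ list the pairs $(x,w(x))$ for $w$ in the family and $x\in\mathbf x_K\setminus H$. Then $|L_g|\le kr$. By maximality, every witness split by $g$ agrees with some pair in $L_g$.

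*Step 3: each copy needs few lists.* For any set $Z$ of at least two copies of the circuit, the proof tree has a gate $g$ with
$$|Z|/3\le|Z\cap\mathrm{var}(g)|\le2|Z|/3.$$
To find it, descend into the child containing most of $Z$ until the upper bound first holds. Starting from the set of all copies, divide sets recursively in this way until only singletons remain. The recursion has depth $O(\log\Sigma)$.

For each witness $w$, consider the first division that separates its copies $c_i(w)$, $i\in K$. The gate $g$ used there splits $w$, so we can choose its pivot from $L_g$. The set being divided contains all these copies of $w$. A fixed copy belongs to $O(\log\Sigma)$ divided sets, so it is associated with $O(kr\log\Sigma)$ pivots. ∎

Put $\delta=1/(4\Pi)$ and
$$d_0=\delta\,b^{\mathrm{dw}(q)}/s^{km}.$$

**Lemma 18 (Many lifts).** *Suppose at least half of the witnesses in the block are good. Then there is a nonempty $A\subseteq[m]$ such that, for at least a $\delta$ fraction of the valuations $\mathbf a\in B^{\mathbf x_A}$, the set $S=\{R_i(\mathbf a(\mathbf x_i)):i\in A\}$ has at least $d_0$ lifts among the fixed implicants.*

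*Proof.* We build a plan $P_w$ for each good witness $w$, starting from $(H,K)=(\emptyset,[m])$.

- If $K=\{i\}$, use $R_i$ with the variables $\mathbf x_i\setminus H$ projected away.
- Otherwise, let $x$ be the pivot variable of $w$ in the context $(H,K,w|_H)$. Recurse on $(H\cup\{x\},K')$ for each component $K'\subseteq K$ of $q-(H\cup\{x\})$. Join the results, if there are several, and project away $x$.

This is a valid plan, because a variable of $\mathbf x_K\setminus H$ occurs only in atoms of $K$.

Fix $i$ and a copy $c$, and consider the good witnesses with $c_i(w)=c$. Follow the branch of the recursion that contains $i$. Each context and its pivot determine the next context. By Lemma 17 there are at most $s$ choices at each step, and there are at most $k$ steps. The copy $c$ also determines $w|_{\mathbf x_i}$. So $c$ is compatible with at most $s^k$ restrictions $w|_{\hat{\mathbf x}_i}$, where $\hat{\mathbf x}_i$ refers to $P_w$.

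Some plan $P$ equals $P_w$ for a set $Y$ containing at least a $2\delta$ fraction of all witnesses. Choose $A$ so that $U=\hat{\mathbf x}_A\setminus\mathbf x_A$ has at least $\mathrm{dw}(q)$ variables in $P$. By averaging, for at least a $\delta$ fraction of the valuations $\mathbf a$ of $\mathbf x_A$, the set $Y$ contains at least a $\delta$ fraction of the extensions of $\mathbf a$.

For such an $\mathbf a$, these extensions have at least $\delta b^{|U|}$ distinct restrictions to $U$. One lift $\{c_i(w):i\in A\}$ accounts for at most $s^{k|A|}$ of them. There are therefore at least $d_0$ lifts. ∎

### 4.4 Defeating a portfolio

*Proof of Theorem 13.* Put
$$\gamma=\min\Big\{\frac{\delta}{2^{m+1}},\frac1{8\tau}\Big\},\qquad L=\lceil\gamma^{-1}\ln(3\Sigma)\rceil.$$
If $n<L$, the claim follows from the fact that the ratio is at least 1. Otherwise, take $L$ disjoint blocks of size $b=\lfloor n/L\rfloor$. Give probability 0 to tuples that lie in no block. Independently in each block, toss a fair coin to choose between two tests.

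- *Rare test.* Choose a uniform nonempty $A$ and a uniform valuation of $\mathbf x_A$. Apply the corresponding rare test to the block.
- *Sink test.* Choose a uniform pair $(H,K)$ and a uniform valuation of $H$, and draw a sink world. Give its tuples probability 1 and the other tuples of the block probability 0.

Say that a block *defeats* $G$ if it receives a rare test with at least $d_0$ lifts, or a sink world on which $G$ is true. In either case, Lemma 5 and monotonicity give $\mathbb P(G)\ge(d_0-o(1))\varepsilon$, whatever happens in the other blocks.

Each block defeats each $G$ with probability at least $\gamma$. If at least half of its witnesses are good for $G$, this follows from Lemma 18. Otherwise, the context drawn in a sink test is not good with probability at least $1/(2\tau)$, and then $G$ is true with probability more than $1/2$. Including the coin toss gives $1/(8\tau)$.

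The portfolio has at most $\Sigma$ members. The probability that some member is never defeated, or that no block receives a rare test, is at most $(\Sigma+1)e^{-\gamma L}<1$. Fix tests for which neither happens.

Since $q$ is connected, every witness of positive probability lies in one block. A sink test satisfies the query with probability 0, and a rare test does so with probability $\varepsilon$. Thus $0<\mathbb P(F)\le L\varepsilon$. For small enough $\varepsilon$, the ratio is at least $d_0/(2L)$. Substituting $b\ge n/(2L)$, $s=O(\log^2\Sigma)$, $L=O(\log\Sigma)$ and $\mathrm{dw}(q)\le k-1$ proves the theorem. ∎

By continuity, all probabilities can be moved strictly inside $(0,1)$. The theorem therefore does not depend on concealing which tuples are in the database.

### 4.5 Tightness

A power of $\log\Sigma$ really can be gained, so the dependence on cost in Theorem 13 has the right form.

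**Proposition 19 (Trade-off).** *For every database of domain size $n$ and every integer $1\le h\le n$, some dissociation has cost $2^{O(h^k)}n^k$ and ratio at most $2^m\lceil n/h\rceil^{\mathrm{dw}(q)}$.*

*Proof.* Take a plan of minimum width, and divide $[n]$ into $\lceil n/h\rceil$ groups of at most $h$ values. Index the copy of $t_i(w)$ by the groups of the values $w(\hat{\mathbf x}_i)$. The degree is at most $\lceil n/h\rceil^{\mathrm{dw}(q)}$, so Theorem 4 bounds the ratio.

Unfold each projection into a union over the groups of its variables. This gives a relational expression with $O(n^k)$ operators of arity at most two, whose result is nonempty exactly when the dissociation is true. Its leaves read disjoint sets of at most $h^k$ copies, and each node has at most $2^{h^k}$ possible results.

Build a gate for each node and each result. At a leaf, this is a conjunction of literals. At an inner node, it is an OR, over the child results that produce this result, of the AND of their gates. The circuit is a DNNF of the stated size, and the gate for the empty result at the root computes the negation. ∎

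The requirement that the relaxation be chosen before the probabilities cannot be dropped.

**Proposition 20 (Known probabilities).** *For every $D$ and $p$, some read-once dissociation satisfies $\mathbb P(F')\le2^m\,\mathbb P(F)$.*

*Proof.* Assign each witness $w$ to a member $S\subseteq T(w)$ of the cover in Lemma 6. Let the witnesses assigned to $S$ share one private set of copies of $S$, and use fresh copies everywhere else. Factoring out the shared copies gives a read-once formula of probability at most $\sum_Sp^S$. ∎

## 5 Related Work

**Dissociation.** Oblivious bounds for Boolean formulas come from [GS14]. Their connection to plans is developed in [GS15] and its journal version [GS17]. The experiments in [GS15] relate ranking quality to the average number of copies per tuple. Theorem 4 identifies the corresponding worst-case parameter.

**Factorization.** The closest earlier work is that of Olteanu and Závodný [OZ12], who bound the number of occurrences of a single tuple in a factorized query result. This is the case $|A|=1$ of our degree. They do not bound approximation ratios, and the chain shows that larger sets $A$ are needed to do so. Makhija and Gatterbauer [MG24] describe factorizations by assigning a plan to each witness. Lemma 18 extends that viewpoint to circuits, with a polylogarithmic loss.

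**Compilation lower bounds.** Lower bounds for representing the exact lineage are known for decision-DNNFs [BLRS17] and, recently, for d-DNNFs [NCL26]. Theorem 13 instead ranges over all monotone relaxations and identifies the exponent of accuracy at which exponential size becomes necessary. Step 1 of Lemma 17 adapts the rectangle method of [BCMS16] and Razgon's use of large matchings across a cut [Raz16].

**Other approximations.** Fink and Olteanu [FO11] obtain read-once upper bounds by adding models to the lineage. Monotone bounds of this kind are relaxations in our sense. Sampling [KLM89] and methods whose choices are guided by the probabilities [OHK10] fall outside Theorem 13. The use of Hölder's inequality in Proposition 7 follows the pattern of Finner's inequality [Fin92].

## 6 Conclusions and Outlook

For connected Boolean self-join-free queries without schema constraints, dissociation width determines the worst-case relative error of the propagation score as a function of domain size. One plan attains this exponent, and no portfolio of relaxations of cost $2^{n^{o(1)}}$ improves it.

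Several questions remain open. We have determined the exponent of Optimization 1 for chains but not for general queries, and we do not know whether Proposition 7 holds for every plan. Theorem 13 also leaves open relaxations that alter the probabilities of copies, and bounds measured by the number of tuples.
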